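# Nash Equilibrium Learning in Large Populations Facing an Adversary: A Sharp Condition on the Learning Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We establish Nash equilibrium learning in games where a team of populations ascends a smooth function and adversary populations descend it. The function is convex in the adversaries' state but need not be concave in the team's. This class contains smooth potential games, smooth concave–convex zero-sum games, and all finite games between a team and one adversary. We consider hybrids of best response with monotone pairwise comparison and excess payoff rules. Suppose that switching rates scale as the $k$-th power of small payoff gains for the team and as the $a$-th power for the adversaries. We prove that a sufficiently small, fixed team speed secures global convergence to the Nash equilibria set in every such game if and only if $k\ge 2a+1$. A first-order payoff modification, tuned to the adversaries' rules and to bounds on the game, removes both conditions on the team. For cubic against linear switching rates, convergence also holds for explicit simultaneous updates with a small constant step.

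## I. Introduction

Evolutionary dynamics describe how large populations of agents revise their strategies in response to payoffs [1]. Global convergence to Nash equilibria is best understood for potential games [2] and contractive games [3]. System-theoretic passivity extends the first class through counterclockwise dissipativity (CCW) [4]–[6] and the second through $\delta$-passivity [7]–[9]. Hankins, Certório, Jeng and Martins [10] used the two notions jointly to treat first-order modifications of CCW payoffs.

These results do not cover a team with a nonconcave common objective that faces an adversary [11], since such a game is in general neither potential nor contractive. The same structure appears when tolls enforce constraints in a nonconcave potential game. Existing evolutionary analyses of zero-sum and primal–dual interactions rely on concavity [12], [13].

Work on algorithms shows that gradient, optimistic and extragradient updates can fail in two-team zero-sum games [14]. Against one adversary, a $\gamma$-approximate equilibrium is computed in [15] in $O(\gamma^{-4})$ iterations, with $\gamma$ as an input and a linear program supplying the adversary's strategy. The general nonconvex–concave guarantees in [16]–[18] also use parameters tuned to the accuracy.

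We show that a joint use of the two passivity notions yields exact convergence in these games for time-invariant, memoryless learning rules, and we determine for which rules it does. The deciding quantity is the *order* of a rule, the power at which its switching rates vanish with the payoff gain. Our results are the following.

1. If the adversaries have order at most $a$, the team has order at least $2a+1$, and the team is slow enough, then every solution approaches the Nash equilibria set. An isolated equilibrium is then stable exactly when it is a local maxmin (Theorem 1).
2. If the orders satisfy $k<2a+1$, convergence fails at every speed in one fixed game. This includes the case where both sides use the same rule. The speed condition cannot be dropped either (Theorem 2).
3. A first-order modification of the team's payoffs gives convergence for every team rule in our class, at every speed (Theorem 3).
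4. With cubic rules for a slow team and Smith or Brown–von Neumann–Nash (BNN) rules for the adversaries, explicit updates with a small constant step converge. For all $\gamma\in(0,1]$ at once, only $O(\gamma^{-4})$ iterates fail to be $\gamma$-approximate equilibria (Theorem 4).

We do not claim the best iteration count, as the nested method of [18] is faster for a prescribed accuracy.

Our Lyapunov function has two precedents. Brayton and Moser [19] added a mixed potential to a squared velocity, under a strong convexity hypothesis that is absent here. Nonlinear rescaling of storage functions is familiar from [20].

**Notation:** We write $A'$ for the transpose, $\|\cdot\|$ for the Euclidean or spectral norm, and $[\tau]_+:=\max\{\tau,0\}$. We set $0^0:=1$. The positive constants $c$ and $C$ may change from line to line. Relations involving time derivatives hold almost everywhere.

## II. Framework and Evolutionary Dynamics

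There are $N$ populations of unit mass, each with at most $n$ strategies. In this section we describe one population and omit its index. Its state $z$ lies in the probability simplex, and its payoff vector is $p$. Define
$$g_i:=\max_j p_j-p_i,\qquad g:=\sum_i z_ig_i,\qquad \hat p_j:=p_j-z'p .$$
We call $g$ the *regret*. It vanishes exactly when $z$ lies in the set $\mathfrak B(p)$ of states that maximize $z'p$.

### A. Learning Rules and Evolutionary Dynamics

**Definition 1.** A *canonical rule* consists of a weight $\alpha\ge0$ and switching rates
$$\mathcal T_{ij}(z,p)=\psi_j(p_j-p_i)+\phi_j(\hat p_j).$$
The functions $\psi_j,\phi_j$ are continuous and nondecreasing, vanish on $(-\infty,0]$, and satisfy $\alpha+\psi_j(\tau)+\phi_j(\tau)>0$ for $\tau>0$. The state obeys
$$\dot z\in\alpha\big(\mathfrak B(p)-z\big)+\mathcal V(z,p),\qquad \mathcal V_i:=\sum_j\big(z_j\mathcal T_{ji}-z_i\mathcal T_{ij}\big).\tag{EDIM}$$

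This is the evolutionary differential inclusion of [10], restricted to hybrids with monotone rates. Its correlation function $\rho:=p'\dot z$ is
$$\rho=\alpha g+\sum_{i,j}z_i\,\psi_j(p_j-p_i)\,(p_j-p_i)+\sum_j\phi_j(\hat p_j)\,\hat p_j .\tag{1}$$

### B. Order of a Rule and Examples

Write $\psi\asymp\tau^d$ when $\psi(\tau)/\tau^d$ stays between two positive constants as $\tau\downarrow0$.

**Definition 2.** A canonical rule has *order* $0$ if $\alpha>0$. It has *order* $d>0$ if $\alpha=0$ and one of the following holds:

- **(P)** $\psi_j\asymp\tau^d$ and $\phi_j(\tau)=O(\tau^d)$ for all $j$;
- **(E)** $\psi_j=0$ and $\phi_j\asymp\tau^d$ for all $j$.

**Example 1.** Best response, and every hybrid containing it, has order $0$. Smith's rule $\mathcal T_{ij}=[p_j-p_i]_+$ and the BNN rule $\mathcal T_{ij}=[\hat p_j]_+$ have order $1$, as does the hybrid in [10, Example 3]. The *cubic Smith* rule $[p_j-p_i]_+^3$ and the *cubic BNN* rule $[\hat p_j]_+^3$ have order $3$.

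## III. Payoff Mechanism and Nash Equilibrium

### A. Adversarial Potential Games

The populations are divided into a *team*, with joint state $x\in\mathbb X$, and *adversaries*, with joint state $y\in\mathbb Y$. Both sets are products of simplices. We write $w=(x,y)\in\mathbb W:=\mathbb X\times\mathbb Y$.

**Definition 3.** An *adversarial potential game* has payoffs
$$\mathcal F(w)=\big(\nabla_xf(w),\,-\nabla_yf(w)\big),$$
where $f$ is $C^2$ on a neighborhood of $\mathbb W$ and $f(x,\cdot)$ is convex on $\mathbb Y$ for each $x\in\mathbb X$.

We associate three positive constants with the game, each valid throughout $\mathbb W$:

- $R$ bounds the payoff differences within each population;
- $L$ bounds $\|\nabla^2f\|$;
- $\ell$ satisfies $v'f_{xx}v\le\ell\|v\|^2$ for all $v$ tangent to $\mathbb X$.

Integration along segments gives $\max f-\min f\le NR$.

**Remark 1.** Without adversaries, Definition 3 gives potential games. When $f$ is concave in $x$, it gives concave–convex zero-sum games. A finite game between a team and one adversary [11], [15] is obtained by viewing each mixed strategy as a population state and taking $f$ to be the team's expected payoff.

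### B. Solutions and Nash Equilibria Set

Each population follows its own canonical rule. The team runs at *speed* $\varepsilon>0$, meaning that its $\alpha,\psi_j,\phi_j$ are multiplied by $\varepsilon$. Unless stated otherwise, $p=\mathcal F(w)$.

The closed-loop inclusion is upper semicontinuous, has nonempty compact convex values, and is tangent to $\mathbb W$. Hence it has a Lipschitz solution on $[0,\infty)$ from every initial state [21]. We do not assume uniqueness.

The set $\mathbb{NE}(\mathcal F)$ of Nash equilibria consists of the states at which every population has zero regret. A state is a *$\gamma$-approximate equilibrium* if every regret is at most $\gamma$. A solution *learns* if
$$\lim_{t\to\infty}\operatorname{dist}\big(w(t),\mathbb{NE}(\mathcal F)\big)=0.$$
The team's security level is $\underline f(x):=\min_{y\in\mathbb Y}f(x,y)$.

### C. First-Order Payoff Modification

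In Theorem 3, each team population $r$ receives the modified payoff
$$p^r=\nabla_{x^r}f(w)-\kappa\,(x^r-q^r),\qquad \dot q^r=\mu\,\|x^r-q^r\|^{2a}\,(x^r-q^r),\tag{FOPM}$$
where $\kappa,\mu>0$, $a\ge0$ and $q(0)\in\mathbb X$. The state $q$ remains in $\mathbb X$, and solutions exist as before.

For $a=0$, this is a linear mechanism of the type in [10, Example 4], and it is the continuous-time form of the proximal averaging in [17]. State-dependent averaging rates bounded away from zero appear in [6]. For $a>0$ our rate vanishes at equilibrium, which matters (Remark 4).

## IV. System-Theoretic Passivity Concepts

### A. $\delta$-Passivity With a Dissipation Rate

For one population, let $\Psi_j$ and $\Phi_j$ be the antiderivatives of $\psi_j$ and $\phi_j$ that vanish at $0$. Define
$$h_i:=\sum_j\Psi_j(p_j-p_i),\qquad \Lambda:=\sum_j\phi_j(\hat p_j),$$
$$H:=\alpha g+z'h+\sum_j\Phi_j(\hat p_j),\qquad D:=(\alpha+\Lambda)\rho-h'\dot z .$$

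The storage function $H$ and the $\delta$-passivity in part a) below come from [3], [7], [9]. We include the proof because we need the estimates in b).

**Proposition 1.** The following hold for a canonical rule.

a) The function $H$ is locally Lipschitz, $0\le H\le\rho$, and $H=0$ if and only if $g=0$. For every Lipschitz payoff trajectory and every resulting solution,
$$\dot H=\dot z'\dot p-D,\qquad D\ge(\alpha+\Lambda)\rho\ge0.\tag{2}$$

b) Suppose that the rule has order $d$ and that $\max_ig_i\le R$. Put $\omega:=(\sum_iz_ig_i^{d+1})^{1/(d+1)}$ in case (P), and $\omega:=g$ otherwise. Then $g\le\omega\le\max\{g_i:z_i>0\}$ and
$$c\,\omega^{d+1}\le H\le\rho\le C\omega^{d+1},\qquad \|\dot z\|\le C\omega^d,\tag{3}$$
$$c\,\omega^{2d+1}\le D\le C\big(\max_ig_i\big)^{2d+1},\tag{4}$$
with constants depending only on the rule and $R$.

**Proof:** Let $j^*$ be a strategy with maximal payoff.

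a) Monotonicity gives $\Psi_j(\tau)\le\tau\psi_j(\tau)$ and $\Phi_j(\tau)\le\tau\phi_j(\tau)$, so $H\le\rho$ by (1). If $g=0$, every term of $H$ vanishes. If $g>0$, some $i$ has $z_i>0$ and $g_i\ge g$, so $H\ge\alpha g+z_i\Psi_{j^*}(g)+\Phi_{j^*}(g)>0$.

At times where $p$ and $\max_jp_j$ are differentiable, the derivative of the maximum equals $\dot p_j$ for every maximizer $j$. The chain rule then gives $\dot H=\dot z'\dot p-D$. Since $h_j=0$ for every maximizer $j$,
$$-h'\dot z=\alpha z'h+\sum_{i,j}z_i\,\psi_j(p_j-p_i)\,(h_i-h_j)+\sum_j\phi_j(\hat p_j)\,(z'h-h_j).$$
We have $h_i=\chi(p_i)$, where $\chi(s):=\sum_j\Psi_j(p_j-s)$ is convex and nonincreasing. Thus $h_i\ge h_j$ when $p_j>p_i$. By Jensen's inequality, $z'h\ge\chi(z'p)\ge h_j$ when $\hat p_j>0$. All the terms are therefore nonnegative. Keeping the pairwise terms with $j=j^*$ yields
$$D\ge(\alpha+\Lambda)\rho+\sum_iz_i\,\psi_{j^*}(g_i)\,\Psi_{j^*}(g_i).\tag{5}$$

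b) The bounds on $\omega$ follow from the power mean inequality. By continuity and monotonicity, the bounds in Definition 2 extend to $(0,R]$.

For $d=0$, we have $\alpha g\le H$ and $\rho\le Cg$. The velocity is bounded, and $D\ge\alpha\rho$.

In case (P), $H\ge\sum_iz_i\Psi_{j^*}(g_i)\ge c\,\omega^{d+1}$ and $\rho\le C(\omega^{d+1}+g^{d+1})$. The power mean inequality gives $\|\dot z\|\le C(\sum_iz_ig_i^d+g^d)\le C\omega^d$. With (5), it also gives $D\ge c\sum_iz_ig_i^{2d+1}\ge c\,\omega^{2d+1}$.

In case (E), $\hat p_j\le\hat p_{j^*}=g$ for all $j$. This gives (3), and $D\ge\phi_{j^*}(g)\rho\ge c\,g^{2d+1}$.

Finally, put $\bar g:=\max_ig_i$. In every case, $\alpha+\Lambda$ and $\|\dot z\|$ are at most $C\bar g^d$, while $\rho$ and $\|h\|$ are at most $C\bar g^{d+1}$. This proves the upper bound in (4). $\square$

Running a rule at speed $\varepsilon$ multiplies $\dot z$, $H$ and $\rho$ by $\varepsilon$, and multiplies $D$ by $\varepsilon^2$.

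### B. Two Balance Laws

Let $H_x,\rho_x,D_x$ be the sums over the team, with the speed included, and let $H_y,\rho_y,D_y$ be the sums over the adversaries. With $p=\mathcal F(w)$, the total storage $E:=H_x+H_y$ is a Lipschitz function of $w$ that vanishes exactly on $\mathbb{NE}(\mathcal F)$.

**Proposition 2.** Along every solution,
$$\dot f=\rho_x-\rho_y,\qquad \dot E=\dot x'f_{xx}\dot x-\dot y'f_{yy}\dot y-D_x-D_y.\tag{6}$$

**Proof:** The first identity is the chain rule. For the second, sum (2) over the populations. The terms $\dot x'f_{xy}\dot y$ and $-\dot y'f_{yx}\dot x$ cancel. $\square$

The first law is the CCW balance, with the wrong sign for the adversaries. The second is the $\delta$-passivity balance, in which the team's term $\dot x'f_{xx}\dot x$ can have the wrong sign. We use each law to compensate for the defect of the other.

## V. Main Results

**Lemma 1.** Let $\theta\in[0,1)$ and $A,B,m>0$. Let $X,Y\ge0$ and $F$ be bounded Lipschitz functions of $t\ge0$. Put $E=X+Y$, and suppose that
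$$\dot E\le AX^{1+\theta}-BY^{1+\theta},\qquad \dot F\ge X-mY.$$
If $4A\le\lambda\le B/(m+1)^2$, then the function
$$W:=\frac{E^{1-\theta}}{\lambda(1-\theta)}-F\tag{7}$$
satisfies
$$W(t_2)-W(t_1)\le-\frac12\int_{t_1}^{t_2}E\,dt,\qquad 0\le t_1\le t_2.\tag{8}$$
Consequently, $E$ is integrable and tends to zero.

**Proof:** Where $E>0$, put $s=Y/E$. Since $X\le E$ and $s^{1+\theta}\ge s^2$,
$$\frac{AX^{1+\theta}-BY^{1+\theta}}{\lambda E^\theta}-X+mY\le E\Big(\frac14-(m+1)^2s^2-1+(m+1)s\Big)\le-\frac E2.\tag{9}$$
To handle the zeros of $E$, replace $E$ in (7) by $\max\{E,\sigma\}$, with $\sigma>0$. The resulting function is Lipschitz. By (9), its derivative is at most $-E/2$ on $\{E>\sigma\}$. On $\{E\le\sigma\}$ it is at most $m\sigma\le-E/2+(m+1)\sigma$. Integrating and letting $\sigma\downarrow0$ gives (8). As $W$ is bounded, $E$ is integrable, and Barbălat's lemma gives $E\to0$. $\square$

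From now on, $\theta:=a/(a+1)$. We regard the numbers of populations and strategies as part of the rules.

**Theorem 1.** Let $a\ge0$. Suppose that every adversary rule has order at most $a$ and every team rule has order at least $2a+1$. There is $c_1>0$, depending only on $a$, the rules and $R$, such that the following hold in every adversarial potential game with
$$\varepsilon\,\ell^{\,a+1}\le c_1.\tag{10}$$

a) Every solution learns.

b) Let $k$ be the largest order in use. For each $\gamma\in(0,1]$, a solution spends total time at most $C\gamma^{-(k+1)}$ outside the set of $\gamma$-approximate equilibria. Here $C$ depends only on $a$, the rules, $R$ and $\varepsilon$.

c) An isolated Nash equilibrium $w^*=(x^*,y^*)$ is asymptotically stable if $x^*$ is a local maximizer of $\underline f$, and is unstable otherwise.

**Proof:** a) A team order $d\ge2a+1$ satisfies $2d\ge(d+1)(1+\theta)$. Since $\omega\le R$, (3) gives for each team population
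$$\|\dot z\|^2\le C\varepsilon^2\omega^{(d+1)(1+\theta)}\le C\varepsilon^{1-\theta}H^{1+\theta}.$$
An adversary order $d\le a$ satisfies $2d+1\le(d+1)(1+\theta)$. So (3) and (4) give $D\ge cH^{1+\theta}$ and $\rho\le CH$ for each adversary population. Summing over each side,
$$\ell\|\dot x\|^2\le AH_x^{1+\theta},\qquad D_y\ge BH_y^{1+\theta},\qquad\rho_x\ge H_x,\qquad\rho_y\le mH_y.\tag{11}$$
Here $A=C\ell\varepsilon^{1-\theta}$, and $C,B,m$ depend only on $a$, the rules and $R$.

By convexity in $y$, the difference $f(w)-\underline f(x)$ is at most the sum of the adversaries' regrets. By (3), this sum is at most $C_0H_y^{1-\theta}$, where $C_0$ has the same dependence as $B$. Fix
$$\lambda:=\min\{B/(m+1)^2,\ 1/C_0\}.$$
Since $\ell\varepsilon^{1-\theta}=(\varepsilon\ell^{a+1})^{1-\theta}$, a small $c_1$ ensures $4A\le\lambda$. By (6) and (11), Lemma 1 applies with $(X,Y,F)=(H_x,H_y,f)$. Thus $E\to0$, and a) follows by compactness.

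b) By (8), $\int_0^\infty E\,dt\le2(\max_{\mathbb W}W-\min_{\mathbb W}W)\le C$. By (3), $E\ge c\min\{1,\varepsilon\}\gamma^{k+1}$ whenever some regret exceeds $\gamma$. The claim follows.

c) Regard $W$ as a continuous function on $\mathbb W$. Our choice of $\lambda$ gives $W(w)\ge-\underline f(x)$, with equality at Nash equilibria.

Suppose that $x^*$ is a local maximizer of $\underline f$. Then $w^*$ is a local minimizer of $W$. It is a strict one, because a different nearby state with the same value would have $E>0$, and (8) would produce lower values nearby. Hence $w^*$ is Lyapunov stable. By a) and isolation, it is asymptotically stable.

Now suppose that there are points $u\to x^*$ in $\mathbb X$ with $\underline f(u)>\underline f(x^*)$. The function $f(x,y)-\ell\|x-u\|^2$ is strictly concave in $x$ and convex in $y$, so it has a saddle point $w_u=(x_u,y_u)$ on $\mathbb W$. At $w_u$ we have $H_y=0$ and
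$$f(w_u)\ge f(u,y_u)+\ell\|x_u-u\|^2\ge\underline f(u)+\ell\|x_u-u\|^2.$$
Moreover, $x_u$ is a best response to $\nabla_xf(w_u)-2\ell(x_u-u)$. Every strategy used by the team therefore has $g_i\le4\ell\|x_u-u\|$. By (3), each team population has $H\le C\varepsilon\omega^{2a+2}$, so
$$E(w_u)^{1-\theta}\le C\varepsilon^{1-\theta}\ell^2\|x_u-u\|^2.$$
After decreasing $c_1$ if needed, we obtain $W(w_u)\le-\underline f(u)<W(w^*)$.

For $u=x^*$, the saddle points form a convex set containing $w^*$. By strict concavity they all have $x=x^*$, so they are Nash equilibria. By isolation, this set is $\{w^*\}$. Limits of saddle points are saddle points, so $w_u\to w^*$ as $u\to x^*$.

Take a closed neighborhood of $w^*$ that contains no other equilibrium. A solution from $w_u$ that stayed in it would converge to $w^*$ by a). This contradicts (8), since $W(w_u)<W(w^*)$. Hence $w^*$ is unstable. $\square$

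Thus a slow Smith team learns against a best response adversary, and a slow cubic team learns against a Smith or BNN adversary.

To show that the conditions are sharp, take one population on each side, with two strategies each. Put $\xi=x_1-x_2$ and $\zeta=y_1-y_2$, and let
$$f=\tfrac14\,\xi\zeta+\tfrac1{16}\,\xi^2.\tag{12}$$
The payoff advantage of strategy 1 is $P=\zeta/2+\xi/4$ for the team and $Q=-\xi/2$ for the adversary. At an equilibrium, $\xi>0$ would force $\zeta=-1$, then $P<0$, and then $\xi=-1$. The case $\xi<0$ is symmetric. So the unique Nash equilibrium $w^*$ is $\xi=\zeta=0$.

**Theorem 2.** In the game (12), let the team use any rule of order $k\ge0$ and the adversary any rule of order $a\ge0$. Fix $w(0)\ne w^*$. Every solution from $w(0)$ stays a positive distance from $w^*$ in each of the following cases:

a) $k<2a+1$ and $\varepsilon>0$ is arbitrary;

b) $k\ge2a+1$ and $\varepsilon$ is sufficiently large.

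**Proof:** The constants $c,C,B_0,m$ below do not depend on $\varepsilon$. Consider the square $U=\{|\xi|,|\zeta|\le u_0\}$, where $u_0\le1/2$. On $U$, every strategy has mass at least $1/4$. Hence $\omega$ is comparable to $|P|$ for the team and to $|Q|$ for the adversary. Proposition 1 and $\rho_x=P\dot\xi/2$ give
$$\rho_x\le mH_x,\qquad D_x\le C\varepsilon^2|P|^{2k+1},\qquad D_y\le B_0H_y^{1+\theta},$$
$$\dot\xi^2\ge c\,\varepsilon^2|P|^{2k}\ge c\,\varepsilon^{2/(k+1)}H_x^{2k/(k+1)}\qquad\text{when }P\ne0.$$

Define $W$ by (7) with $F=f$ and $\lambda=2B_0$, and write $W=G(E)-f$. On $U$ we have $|P|\le u_0$ and $|f|\le u_0|\xi|\le Cu_0H_y^{1-\theta}$. We can therefore choose $u_0$, independently of $\varepsilon$, so that on $U$
$$D_x\le\dot\xi^2/16,\qquad \tfrac12G(E)\le W\le\tfrac32G(E).\tag{13}$$
By (6), $\dot E=\dot\xi^2/8-D_x-D_y$. On $U\setminus\{w^*\}$ it follows that
$$\dot W\ge\frac{\dot\xi^2}{16\lambda E^\theta}+\frac12H_y-mH_x .$$
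If $H_x\le E/(2m+1)$, the right side is nonnegative. Otherwise $P\neq0$, and the right side is at least
$$E\big(c\,\varepsilon^{2/(k+1)}E^{\nu}-m\big),\qquad \nu:=\frac{2k}{k+1}-1-\theta=\frac{k-2a-1}{(k+1)(a+1)}.\tag{14}$$

Choose $E_1>0$ below both $E(w(0))$ and the infimum of $E$ outside $U$. Define $E_0$ by $G(E_0)=G(E_1)/4$.

In case a) we have $\nu<0$, so a small $E_1$ makes (14) nonnegative for $E\in[E_0,E_1]$. In case b), note that $E(w)$ is nondecreasing in $\varepsilon$, so one $E_1$ serves for all $\varepsilon\ge1$. A large $\varepsilon$ then makes (14) nonnegative on $[E_0,E_1]$.

In both cases, $\dot W\ge0$ while $E\in[E_0,E_1]$. If a solution reached $E=E_0$, it would cross this band from $E_1$ to $E_0$. By (13), $W$ would fall from at least $G(E_1)/2$ to at most $3G(E_1)/8$, a contradiction. Hence $E>E_0$ at all times. $\square$

**Corollary 1.** Fix rules of orders $k$ and $a$ for one team population and one adversary population, each with at least two strategies. Every adversarial potential game admits a speed $\varepsilon>0$ at which all solutions learn if and only if $k\ge2a+1$.

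**Proof:** Sufficiency is Theorem 1. For necessity, add $\sum_{i\ge3}y_i-\sum_{i\ge3}x_i$ to (12). The extra strategies have payoff $-1$, strictly below the first two, so they are unused at equilibrium. The face on which they are unused is invariant, and the restricted rules have the same orders. Apply Theorem 2 a). $\square$

**Remark 2.** The obstruction also occurs in a finite team game. With two team players, take $f=\frac18(\xi_1+\xi_2)\zeta+\frac1{16}\xi_1\xi_2$, whose only equilibrium is the origin. If the two players use the same rule, their symmetric solutions solve the dynamics of (12) for a team rule of the same order.

**Remark 3.** Convexity in $y$ cannot be dropped. Subtract $\zeta^2/16$ from (12). The origin remains the only equilibrium. Near it, the estimate that gave $D_x\le\dot\xi^2/16$ also gives $D_y\le\dot\zeta^2/16$, so $\dot E\ge0$ by (6). No solution from another state learns, for any orders and speeds.

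We next show that a payoff modification can replace both conditions on the team.

**Theorem 3.** Suppose that every adversary rule has order at most $a$. There is $c_2>0$, depending only on $a$, the adversaries' rules and $R$, with the following property. In any adversarial potential game, apply (FOPM) with
$$\kappa\ge2\ell,\qquad 0<\mu\le c_2\,\kappa^a.$$
Then, for arbitrary canonical team rules and any speed $\varepsilon$, every solution learns and $x-q\to0$.

**Proof:** Evaluate $H_x$ and $\rho_x$ at the modified payoffs. We treat $q$ as one more member of the team. Put $v=x-q$ and
$$H_q:=\frac{\kappa\mu}{2a+2}\sum_r\|v^r\|^{2a+2},\qquad X:=H_x+H_q,\qquad Y:=H_y,\qquad F:=f-\frac\kappa2\|v\|^2.$$
The estimates for the adversaries in (11) still hold. Therefore
$$\dot F=\rho_x+(2a+2)H_q-\rho_y\ge X-mY.$$
Since $\dot H_q=\kappa\,\dot q'\dot v$, the computation in Proposition 2 gives
$$\dot X+\dot Y\le\ell\|\dot x\|^2-\kappa\|\dot v\|^2-D_y\le\kappa\|\dot q\|^2-BY^{1+\theta}.$$
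The last step uses $\|\dot x\|^2\le2\|\dot v\|^2+2\|\dot q\|^2$ and $\kappa\ge2\ell$. Because $4a+2=(2a+2)(1+\theta)$,
$$\kappa\|\dot q\|^2=\kappa\mu^2\sum_r\|v^r\|^{4a+2}\le(2a+2)^{1+\theta}(\mu\kappa^{-a})^{1-\theta}X^{1+\theta}.$$
For small $c_2$, Lemma 1 applies and gives $X+Y\to0$. Thus $v\to0$. At every accumulation point the modification vanishes and, by Proposition 1 a), so does every regret. $\square$

**Remark 4.** The linear version of (FOPM) does not suffice against Smith's rule. Let both sides use Smith's rule with $\varepsilon=1$, multiply (12) by $2b>0$, and take $\dot q=\mu(x-q)$. The vector field is differentiable at the equilibrium, with characteristic polynomial
$$s^3+(\mu+\kappa-b/2)s^2+b(b-\mu/2)s+b^2\mu.$$
For any fixed $\kappa,\mu>0$ and every $b<\mu/2$, a coefficient is negative. Some root then has positive real part, and the equilibrium is unstable.

Finally, consider the simultaneous update
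$$w_{t+1}=w_t+\eta\,\mathcal V\big(w_t,\mathcal F(w_t)\big),\qquad t=0,1,\dots,\tag{15}$$
where $\mathcal V$ stacks the populations' vector fields, with the speed included. Each population uses only its own current state and payoffs.

**Theorem 4.** In an adversarial potential game, let each adversary population use the Smith or BNN rule, and each team population the cubic Smith or cubic BNN rule. Let $\varepsilon\le1$ satisfy (10) with $a=1$. There is $K$, bounded by a polynomial in $N,n,R,L$ and $1/\varepsilon$, such that the following hold for every step $0<\eta\le1/K$ and every $w_0\in\mathbb W$.

a) The iterates remain in $\mathbb W$, and $\operatorname{dist}(w_t,\mathbb{NE}(\mathcal F))\to0$.

b) For every $\gamma\in(0,1]$, all but at most $K\eta^{-1}\gamma^{-4}$ iterates are $\gamma$-approximate equilibria.

**Proof:** Here $C$ denotes quantities bounded by a polynomial in $N,n,R,L,1/\varepsilon$. For these power rules, such quantities include the upper constants in Proposition 1, the reciprocals of the lower ones, $1/\lambda$ and $\max E$. Taking $K\ge\max\{1,nR,nR^3\}$ keeps the iterates in $\mathbb W$. A superscript $+$ marks the next iterate. Let $\Pi$ be the orthogonal projection onto the tangent space.

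*Step 1: one population.* Let $d\in\{1,3\}$ be the order, and put $V=\mathcal V(z,p)$ and $b=\|\Pi(p^+-p)\|$. We claim that
$$H(z^+,p)\le H-\eta D+C\eta^2H^2,\tag{16}$$
$$\|\mathcal V(z^+,p)-V\|\le C\eta H,\tag{17}$$
$$\|\mathcal V(z^+,p^+)-\mathcal V(z^+,p)\|\le C(\omega^{d-1}+b^{d-1})\,b.\tag{18}$$

For a Smith-type rule, $H$ is linear in $z$, which gives (16). The step moves mass at most $C\eta z_ig_i^d$ from strategy $i$ to better strategies. The switching rates out of $i$, and out of those better strategies, are at most $Cg_i^d$. So the left side of (17) is at most $C\eta\sum_iz_ig_i^{2d}\le C\eta H$. Replacing $p$ by $p^+$ changes each rate out of $i$ by at most $C(g_i+b)^{d-1}b$. Since $\sum_iz_i^+g_i^{d-1}\le\sum_iz_ig_i^{d-1}\le\omega^{d-1}$, we obtain (18).

For a BNN-type rule, $H$ depends on $z$ only through $z'p$, with a Lipschitz derivative. The step increases $z'p$ by $\eta\rho\le C\eta H$, which gives (16). From $\mathcal V_j=\phi_j(\hat p_j)-\Lambda z_j$, the left side of (17) is at most $C\eta\rho+\eta\Lambda\|V\|\le C\eta H$. The excess payoffs at $(z^+,p)$ are at most $g=\omega$, and they change by at most $2b$ when $p$ is replaced by $p^+$. This gives (18).

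The function $H(z^+,\cdot)$ is convex with gradient $\mathcal V(z^+,\cdot)$. Hence
$$H^+\le H(z^+,p)+\mathcal V(z^+,p^+)'(p^+-p).$$
As $\mathcal V$ takes tangent values, (16)–(18) yield
$$H^+\le H+V'(p^+-p)-\eta D+C\big(\eta^2H^2+\eta Hb+\omega^{d-1}b^2+b^{d+1}\big).\tag{19}$$

*Step 2: all populations.* Now let $V=(V_x,V_y)$ and $p=(p_x,p_y)$ denote stacked vectors. By (3), $\|V\|\le CE^{1/2}$, so $b\le C\eta E^{1/2}$ for every population. Each team population has $\omega^2\le CE^{1/2}$. Every remainder in (19) is therefore at most $C\eta^2E^{3/2}$, except for the adversaries' terms $Cb^2$.

To treat those, put $M:=\int_0^1\nabla^2f(w+s\eta V)\,ds$. This matrix is symmetric, and $\Pi M_{yy}\Pi$ is positive semidefinite with norm at most $L$. Hence
$$V'(p^+-p)=\eta\big(V_x'M_{xx}V_x-V_y'M_{yy}V_y\big),$$
$$\|\Pi(p_y^+-p_y)\|^2\le2\eta^2L^2\|V_x\|^2+2\eta^2L\,V_y'M_{yy}V_y.$$
We have $\|V_x\|^2\le CE^{3/2}$. For large $K$, the term $-\eta V_y'M_{yy}V_y$ absorbs $2C\eta^2L\,V_y'M_{yy}V_y$. Summing (19) and using (11) gives
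$$E^+-E\le\eta\big(AH_x^{3/2}-BH_y^{3/2}\big)+C\eta^2E^{3/2}.$$
Taylor's formula also gives
$$f^+-f\ge\eta(H_x-mH_y)-C\eta^2E.$$

*Step 3: descent.* Take $W=2\sqrt E/\lambda-f$, with $\lambda$ as in Theorem 1. If $E=0$, the state does not move. Otherwise, concavity gives $2\sqrt{E^+}-2\sqrt E\le(E^+-E)/\sqrt E$. By (9), for large $K$,
$$W^+-W\le-\tfrac12\eta E+C\eta^2E\le-\tfrac14\eta E.$$
Thus $\sum_tE(w_t)\le C/\eta$, which proves a). Part b) follows because $E\ge\gamma^4/C$ whenever some regret exceeds $\gamma$. $\square$

## VI. Example

Consider one Smith population with $n$ strategies and a $C^2$ potential $f_0$. A coordinator wishes to impose $C^2$ constraints $e_j(x)\le0$ using tolls bounded by $\bar\tau$. We assume neither concavity of $f_0$ nor convexity of the $e_j$. Take
$$f(x,y)=f_0(x)-\bar\tau\sum_jy_je_j(x),\qquad y_j\in[0,1],$$
and let each $y_j$ be a two-strategy best response adversary:
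$$\dot y_j=\alpha(\hat y_j-y_j),\qquad \hat y_j\in\arg\max_{s\in[0,1]}s\,e_j(x).$$
Each toll is then an exponential average of a one-bit violation signal.

Here the speed condition can be made explicit. For a unit tangent vector $v$, we have $\sum_j(v_j-v_i)^2=1+nv_i^2\le n$. The Cauchy–Schwarz inequality gives
$$v'\dot x=\sum_{i,j}x_i[p_j-p_i]_+(v_j-v_i)\le\sqrt{n\rho_x},$$
so $\|\dot x\|^2\le n\rho_x$. By (2) and (6), for any $\lambda>0$,
$$\frac{d}{dt}(E-\lambda f)\le-(\lambda-n\ell)\rho_x-(\alpha-\lambda)\rho_y.$$
If $\alpha>n\ell$, choosing $\lambda$ between these two values shows that $E$ is integrable, so every solution learns. Every accumulation point at which all $y_j<1$ is a Karush–Kuhn–Tucker point of the constrained problem, with multipliers $\bar\tau y_j$.

For instance, take the coordination game $f_0=\frac12\|x\|^2$ with $n=3$, the caps $x_j\le0.4$, and $\bar\tau=2$. Then $\ell=1$ and $p_j=x_j-2y_j$. No equilibrium violates a cap, because the violating strategy would have negative payoff while some untolled strategy has nonnegative payoff. All strategies are therefore used, and those below their caps have equal shares.

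This leaves seven equilibria, with $x$ equal to $(\frac13,\frac13,\frac13)$ or to a permutation of $(0.4,0.3,0.3)$ or $(0.4,0.4,0.2)$. For $\alpha>3$, every solution converges to one of them. Only the last three locally maximize $\underline f(x)=\frac12\|x\|^2-2\sum_j[x_j-0.4]_+$. Rescaling time gives $\varepsilon=1/\alpha$, so by Theorem 1 c) these three are exactly the stable equilibria when $\alpha$ is sufficiently large.

## VII. Conclusions

We combined the CCW and $\delta$-passivity balances, with opposite signs for the two sides and a state-dependent weight, to obtain Nash equilibrium learning in games that are neither potential nor contractive. For canonical rules of orders $k$ and $a$, a slow team learns in every adversarial potential game exactly when $k\ge2a+1$. A first-order payoff modification replaces both conditions on the team, and the cubic–linear case admits a constant step. Our results do not cover imitative rules, and they do not assert convergence to a single point when equilibria are not isolated.
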